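# The cost of dynamic programming for economic models governed by DDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon control problems for a scalar linear delay differential equation (DDE), with arbitrary lag measures in the state and in the control, state/control constraints, and a Lipschitz reward that need not be concave. We determine how many state variables are needed to reproduce all payoffs within $\varepsilon$. Suppose that the horizon is at least three times the maximal delay and that some Lipschitz control is strictly feasible. Then the answer is the number of singular values above $\varepsilon$ of an explicit Hankel operator, up to powers of $\log(1/\varepsilon)$ in the number and in the threshold. The lower bound covers every nonlinear, time dependent model whose state depends continuously on the control.

For lags in a Sobolev class with indices $(s,p)$, put $\gamma=1/(s+2-1/\min(p,2))$. Up to logarithmic factors multiplying $\varepsilon^{-\gamma}$, the dimension is at most $\varepsilon^{-\gamma}$ and, for efficiently computable data, the optimal value can be found in time $\exp(\varepsilon^{-\gamma})$. Each class with $p$ rational or infinite contains an equation for which the first bound is attained and, under the Exponential Time Hypothesis, so is the second.

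**Key words:** delay differential equation, dynamic programming, Hankel operator, computational complexity, vintage models.

## 1 Introduction

Fabbri (2006) applies the dynamic programming approach (DPA) to a family of economic models governed by linear DDEs, with delay in the control and no concavity assumption. The models have one state and one control, but their Hamilton-Jacobi-Bellman (HJB) equation is posed in an infinite dimensional space. He points out that the value function entering his verification result may be available only numerically.

This raises two questions. How many state variables does such a model need at a given accuracy? Is the resulting cost a defect of the DPA, or does it belong to the problem?

We answer the first question for every equation of the family, when the horizon is at least three times the delay and the constraints are strictly feasible. Let $d(\varepsilon)$ be the least dimension of a model that reproduces all Lipschitz payoffs within $\varepsilon$. Let $\mathfrak n(\varepsilon)$ count the singular values above $\varepsilon$ of the Hankel operator of the equation. With $\Lambda=\log(1/\varepsilon)$, Theorem 5.3 states that
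$$c\,\Lambda^{-2}\,\mathfrak n(C\varepsilon\Lambda^3)-1\;\le\; d(\varepsilon)\;\le\;2\,\mathfrak n(c\varepsilon/\Lambda)+4 .$$
The upper bound is achieved by a linear autonomous model. Thus nonlinear aggregation of past investments can gain only logarithmic factors. This result is unconditional.

We answer the second question in the worst case over each Sobolev class of lags with $p$ rational or infinite. The DPA runs in time exponential in the dimension, up to logarithms (Theorem 6.1). In each class we construct one equation for which no algorithm has a better exponent, if the Exponential Time Hypothesis holds (Theorem 6.2). Some cases are listed below.

| Lag structure | Exponent $\gamma$ |
|---|---|
| arbitrary measures, or control lag with an $L^1$ density | $1$ |
| control lag with an $L^2$ density, or with a continuous density | $2/3$ |
| state lag only, with an $L^1$ density | $1/2$ |
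| state lag only, with an $L^2$ density, or with a continuous density | $2/5$ |

**A short account of the literature.** The infinite dimensional HJB equation with delay in the control has since been studied by Federico and Tacconi (2014) and de Feo (2024), among others; see the survey by Fabbri et al. (2025). Larssen and Risebro (2003) give conditions for an exact finite dimensional reduction. Particular approximation schemes are analysed by Banks and Burns (1978), Federico and Tankov (2015) and Chekroun et al. (2017). For Markov decision problems with a finite dimensional state, the cost of the DPA was determined by Chow and Tsitsiklis (1989).

The closest earlier work is the theory of Hankel approximation (Adamjan et al., 1971; Glover et al., 1988). It concerns linear approximating systems, and it includes the decay of the singular values for pointwise delays (Glover et al., 1990). Our upper bound on $d(\varepsilon)$ is a short consequence of that theory. The main contributions here are the two lower bounds, which to our knowledge are new.

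**The method and its sources.** The use of the Borsuk-Ulam theorem against nonlinear approximation comes from the theory of widths (DeVore et al., 1989). We construct the sphere of controls to which it applies by superposing random translates of singular functions. The concentration and net argument in that step is Milman's (see Milman and Schechtman, 1986). The dyadic splitting of kernels is the one used for hierarchical matrices (Hackbusch, 1999). Routing the variables of a formula through a fixed network is a standard device in complexity theory. Spreading a hard instance with a flat orthogonal matrix is an idea that appears in Charikar et al. (2011).

**The plan of the work.** Section 2 lists the examples and Section 3 states the problem. Section 4 introduces the Hankel operator. Section 5 treats the number of state variables and Section 6 the computing time. The proofs are in Appendix A.

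## 2 Economic models

We use the three main examples of Fabbri (2006), writing $y$ for the state and $u$ for the control.

### 2.1 Vintage capital

Machines are scrapped at age $R$, so capital is $y(t)=\int_{t-R}^t u(s)\,ds$. Investment satisfies $0\le u\le ay$.

### 2.2 Advertising with delayed effects

Goodwill evolves according to
$$\dot y(t)=a_0y(t)+\int_0^R a_1(r)y(t-r)\,dr+b_0u(t)+\int_0^R b_1(r)u(t-r)\,dr,$$
with $a_1,b_1\in L^2(0,R)$ and $b_1\ge0$. We take spending in a bounded interval.

### 2.3 Obsolescence and depreciation

Net output is
$$y(t)=\Omega\int_0^R\big(e^{-\varkappa r}-e^{-\varkappa R}\big)u(t-r)\,dr,$$
with $\Omega,\varkappa>0$. Investment satisfies $0\le u\le y$.

## 3 The Problem

### 3.1 The delay state equation

Let $N,B$ be finite signed Borel measures on $[0,R]$. Given $y(0)$ and bounded Borel histories of $y$ and $u$ on $[-R,0)$, consider
$$\dot y(t)=\int_{[0,R]}y(t-r)\,N(dr)+\int_{[0,R]}u(t-r)\,B(dr),\qquad t\in[0,T].\tag{1}$$
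The impulse response $G$ vanishes on $(-\infty,0)$ and solves
$$G(t)=B([0,t])+\int_0^t(N*G)(s)\,ds,\qquad t\ge0.\tag{2}$$
It has locally bounded variation, and $|G(t)|\le\|B\|e^{\|N\|t}$. If $y_0$ is the solution of (1) with $u=0$ on $[0,T]$, then
$$y[u]=y_0+\mathcal Gu,\qquad \mathcal Gu(t)=\int_0^tG(t-s)u(s)\,ds.$$

### 3.2 The constraints

Let $\Gamma_-\le\Gamma_+$ be locally Lipschitz functions of linear growth. The set $\mathcal U$ of admissible controls is defined by
$$\Gamma_-(y(t))\le u(t)\le\Gamma_+(y(t))\quad\text{for a.e. }t.$$
By Gronwall's inequality, admissible pairs lie in a fixed box and the states are uniformly Lipschitz. We make $\Gamma_\pm$ constant outside a large interval, which does not change $\mathcal U$.

Put $\Gamma(y,v)=(1-v)\Gamma_-(y)+v\Gamma_+(y)$. The admissible pairs are exactly the solutions of (1) with $u=\Gamma(y,v)$ for some measurable $v:[0,T]\to[0,1]$.

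The following assumption is used only for lower bounds.

**Hypothesis 3.1.** *We have $T\ge3R$, and there is a Lipschitz control $\bar u$ with $\Gamma_-(y[\bar u])<\bar u<\Gamma_+(y[\bar u])$ on $[0,T]$.*

It follows that, for some $\mu>0$, every $u$ with $\|u-\bar u\|_\infty\le\mu$ is admissible. In the two growth models with a positive history, one obtains $\bar u$ by investing half of the output.

### 3.3 The target functional

The value of the problem is
$$V(L)=\sup_{u\in\mathcal U}\int_0^TL(t,y(t),u(t))\,dt .$$
A *reward* is a locally bounded measurable function $L$ that is $1$-Lipschitz in $(y,u)$. It is *regular* if, on the box of admissible pairs, it is also $1$-Lipschitz in $t$ and bounded by $1$. We extend regular rewards outside the box by projecting onto it.

### 3.4 The main technical difficulties

- **The norms.** Singular values measure an operator from $L^2$ to $L^2$. Here controls are bounded pointwise and payoffs see the state in $L^1$. For a general operator these measurements are unrelated: multiplication by the indicator of a set of measure $h$ has infinitely many singular values equal to $1$, but norm $h$ from $L^\infty$ to $L^1$.
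- **The time scale.** The memory may lie at very short lags. A small model then makes only a small error at any one date, and these errors must be accumulated along a single control.
- **The kernel.** A hard instance must be encoded in one scalar convolution. A bounded density gives each individual lag very little weight, so the optimal exponent requires many lags to act together.

## 4 The Hankel operator of the problem

**Notation 4.1.** *The positive constants $c,C$ may depend on the equation, the horizon, the histories and the constraints, but not on $\varepsilon$ or $L$. We take $\varepsilon$ small and set $\Lambda=\log(1/\varepsilon)$. The singular values of a compact operator $X$ are $s_1(X)\ge s_2(X)\ge\dots$*

Define $H$ on $L^2(0,R)$ by
$$(Hf)(a)=\int_0^RG(a+b)f(b)\,db .$$
It gives the effect, $a$ units of time ahead, of the control used $b$ units of time ago. Put
$$\sigma_j=s_j(H),\qquad \mathfrak n(\varepsilon)=\#\{j:\sigma_j>\varepsilon\}.$$

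For $E\in L^1(0,\infty)$, let $H_E$ be the operator on $L^2(0,\infty)$ with kernel $E(a+b)$. Set $\omega=\|N\|+1$ and $K(t)=e^{-\omega t}G(t)$.

**Lemma 4.2.** *For all $j$, $s_{j+2}(H_K)\le C\sigma_j$.*

*Proof.* See Appendix A. □

**Definition 4.3.** *Let $s\ge0$ be an integer and $1\le p\le\infty$. The pair $(N,B)$ belongs to $\mathcal K(s,p)$ if $B=b_0\delta_0+\beta(r)\,dr$ and both $\beta$, extended by zero, and $\alpha(r)=N([0,r])$ belong to $W^{s,p}(0,2R)$. We write*
$$\nu=s+2-\frac1{\min(p,2)},\qquad \gamma=\frac1\nu .$$

For $s=0$ there is no condition on $N$. For $s\ge1$, the density of $N$ needs one derivative less than that of $B$.

**Proposition 4.4.**

1. *For all $(N,B)$, $\sigma_j\le C/j$.*
2. *If $B$ has an atom in $(0,R]$, then $\sigma_j\ge c/j$.*
3. *If $(N,B)\in\mathcal K(s,p)$, then $\sigma_j\le Cj^{-\nu}$.*
4. *In the model of Subsection 2.3, $cj^{-2}\le\sigma_j\le Cj^{-2}$.*

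*Proof.* See Appendix A. □

## 5 The number of state variables

### 5.1 Definition

**Definition 5.1.** *A model of dimension $n$ consists of a map $u\mapsto\tilde y[u]$ from $\mathcal U$ to $L^1(0,T)$ and of maps $x_t:\mathcal U\to\mathbb R^n$, $t\in[0,T]$, such that:*

1. *$x_t(u)$ and the restriction of $\tilde y[u]$ to $(0,t)$ depend only on the restriction of $u$ to $(0,t)$;*
2. *each $x_t$ is continuous for the $L^1$ norm;*
3. *if $x_t(u)=x_t(u')$ and $u=u'$ on $(t,T)$, then $\tilde y[u]=\tilde y[u']$ on $(t,T)$.*

*Its error is $\sup_{u\in\mathcal U}\|\tilde y[u]-y[u]\|_{L^1(0,T)}$. We denote by $d(\varepsilon)$ the least dimension of a model with error at most $\varepsilon$.*

Every system $\dot x=f(t,x,u)$, $\tilde y=g(t,x,u)$ with $f,g$ Lipschitz is a model, however large its Lipschitz constants are.

**Remark 5.2.** The error is exactly the largest mistake in the payoff, over all rewards and admissible controls. Up to a constant it is also the largest mistake in the *optimal value* over $\mathcal U$. Indeed, fix $u^*\in\mathcal U$, put $y^*=y[u^*]$, and take
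$$L=\operatorname{sign}\big(\tilde y[u^*](t)-y^*(t)\big)\,(y-y^*(t))-\|G\|_{L^1(0,T)}\,|u-u^*(t)| .$$
The true value is $0$, while the value in the model is at least $\|\tilde y[u^*]-y^*\|_1$. This $L$ is a fixed multiple of a concave reward. Thus concavity does not reduce the dimension needed.

### 5.2 The main theorem

**Theorem 5.3.** *Let $N,B$ be arbitrary finite signed measures on $[0,R]$.*

*(a) There is a model with error at most $\varepsilon$, of the form*
$$\dot x=\mathbf Ax+\mathbf bu,\qquad x(0)=0,\qquad \tilde y=y_0(t)+\mathbf c\cdot x,\tag{3}$$
*whose dimension is at most $2\,\mathfrak n(c\varepsilon/\Lambda)+4$. For every reward $L$, the control problem for (3) with constraints $\Gamma_-(\tilde y)\le u\le\Gamma_+(\tilde y)$ has a value within $C\varepsilon$ of $V(L)$. Any $v(\cdot)$ that is $\varepsilon$-optimal for it is $C\varepsilon$-optimal for the original problem.*

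*(b) Under Hypothesis 3.1,*
$$d(\varepsilon)\ge c\,\Lambda^{-2}\,\mathfrak n(C\varepsilon\Lambda^3)-1 .$$

*Proof.* See Appendix A. □

Part (a) replaces the HJB equation in Hilbert space by the finite dimensional equation
$$\partial_tw+\mathbf Ax\cdot\nabla w+\max_{\Gamma_-(\tilde y)\le u\le\Gamma_+(\tilde y)}\{u\,\mathbf b\cdot\nabla w+L(t,\tilde y,u)\}=0,\qquad w(T,\cdot)=0 .$$
Combining the theorem with Proposition 4.4 gives the following.

**Corollary 5.4.** *Assume Hypothesis 3.1. Up to powers of $\Lambda$:*

- *$d(\varepsilon)$ is of order $\varepsilon^{-1}$ whenever $B$ has an atom at a positive lag, as in the vintage capital model;*
- *$d(\varepsilon)$ is of order $\varepsilon^{-1/2}$ in the obsolescence model;*
- *$d(\varepsilon)$ is at most of order $\varepsilon^{-\gamma}$ in $\mathcal K(s,p)$, hence at most $\varepsilon^{-2/3}$ in the advertising model.*

So, with a pointwise delay in the control, no model does essentially better than storing the history on a grid of mesh $\varepsilon$.

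## 6 A complexity result

We call the data *efficiently computable* if $R,T$ are rational and one can produce, in time polynomial in $1/\varepsilon$, step functions within $\varepsilon$ of $G$ in $L^1(0,T)$ and within $\varepsilon$ of $y_0$ and $\Gamma_\pm$ uniformly. The data are fixed. An algorithm receives $\varepsilon$ and a table of a regular reward, with mesh and precision $\varepsilon^2$. It must return $V(L)$ within $\varepsilon$.

**Theorem 6.1.** *For efficiently computable data, this can be done in time*
$$\exp\big(C\Lambda^2(1+\mathfrak n(c\varepsilon/\Lambda))\big).$$
*This is at most $\exp(C\varepsilon^{-1}\Lambda^3)$ in general, and at most $\exp(C\varepsilon^{-\gamma}\Lambda^3)$ in $\mathcal K(s,p)$.*

*Proof.* See Appendix A. □

By Impagliazzo et al. (2001), the Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$. We use it only in this form.

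**Theorem 6.2.** *Let $s\ge0$ be an integer, let $p\in[1,\infty]$ be rational or infinite, and let $R$ and $T\ge3R$ be rational. Take zero initial data and the constraint $|u|\le1$. There are a pair $(N,B)\in\mathcal K(s,p)$, with efficiently computable data, and a constant $C$ such that:*

1. *$d(\varepsilon)\ge\varepsilon^{-\gamma}\Lambda^{-C}$ for all small $\varepsilon$;*
2. *under ETH, no algorithm returns $V(L)$ within $\varepsilon$ in time $\exp(\varepsilon^{-\gamma}\Lambda^{-C})$ for all regular rewards and all small $\varepsilon$.*

*One can take $N=0$ and $B=\beta(r)\,dr$, with $\beta$ nonnegative and of class $C^s$ if $p\ge2$. If $s\ge1$ one can instead take $B=\delta_0$ and $N$ with a density in $W^{s-1,p}$, of class $C^{s-1}$ if $p\ge2$.*

*Proof.* See Appendix A. □

**Remark 6.3.** In the worst case, a delay in the control costs exactly one derivative more than a delay in the state. Also, a continuous density is no easier than a square integrable one. Taking $s=0$, $p=2$ and translating the control to $[0,2]$ shows that $2/3$ is the exact exponent for the advertising equation with general regular rewards.

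**Remark 6.4.** Theorem 5.3 describes every equation, whereas Theorem 6.2 concerns specially constructed ones. We do not claim that a large dimension always makes the value hard to compute. Concave problems can be treated by convex programming, and a single pointwise delay allows the reduction of Guinn (1976). We have not optimized the powers of $\Lambda$.

## A Appendix: Proofs

### Proof of Lemma 4.2

For $f\in L^2(0,\infty)$ let
$$z(a)=e^{\omega a}(H_Kf)(a)=\int_0^\infty G(a+b)e^{-\omega b}f(b)\,db.$$
By (2), $z$ solves $\dot z=N*z$ on $(R,\infty)$. Solutions of this equation depend linearly on $z(R)$ and $z|_{(0,R)}$, and satisfy
$$|z(a)|\le Ce^{\|N\|a}\big(|z(R)|+\|z\|_{L^2(0,R)}\big),\qquad a\ge R.$$
Hence $H_K=\mathcal E\mathcal RH_K+F$, where $\mathcal R$ is restriction to $(0,R)$, $\mathcal E$ is bounded, and $F$ has rank at most one. Since $H_K$ is self-adjoint, also $H_K=H_K\mathcal R^*\mathcal E^*+F^*$. Substituting gives
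$$H_K=\mathcal E(\mathcal RH_K\mathcal R^*)\mathcal E^*+\mathcal E\mathcal RF^*+F.$$
The operator in parentheses is $H$ multiplied on both sides by $e^{-\omega\,\cdot}$. □

### Proof of Proposition 4.4

*Parts 1 and 3.* Extend $G|_{(0,2R)}$ to a $4R$-periodic function with Fourier coefficients $c_k$. Then $H$ is a compression of the operator with kernel $G(a+b)$ on the circle, whose singular values are the numbers $4R|c_k|$. An extension of bounded variation has $|c_k|\le C/(1+|k|)$, which proves part 1.

In $\mathcal K(s,p)$, the derivative $g=G'$ lies in $L^p$ and satisfies $g=\beta+b_0\alpha+\alpha*g$. The identity
$$(\alpha*g)^{(j)}=\alpha^{(j)}*g+\sum_{i<j}\alpha^{(i)}(0)\,g^{(j-1-i)}$$
gives $g\in W^{s,p}(0,2R)$ by induction on $j$. So the extension can be chosen in $W^{s+1,p}$.

Let $q'$ be the conjugate exponent of $\min(p,2)$. By the Hausdorff-Young inequality, $(|k|^{s+1}c_k)\in\ell^{q'}$. For $j\ge6$, at least $j/3$ of the $j$ largest coefficients have $|k|\ge j/4$. The $j$-th largest is therefore at most $Cj^{-s-1-1/q'}=Cj^{-\nu}$.

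*Part 2.* Let $B(\{r\})\ne0$ with $r>0$, so that $G$ jumps at $r$. Divide $(0,r)$ into intervals $I_1,\dots,I_n$ of length $\delta=r/n$. Let $h_i$ be the normalized Haar function of $I_i$, let $e_i$ be the normalized indicator of $I_{n+1-i}$, and put $Z_{ij}=\langle Hh_j,e_i\rangle$.

The primitive of $\sum a_jh_j$ vanishes at all endpoints and has $L^2$ norm at most $\delta|a|$. Integration by parts against $dG$ gives $\|Z\|\le C\delta$.

The function $h_i*e_i$ is supported in $[r-\delta,r+\delta]$ and is odd about $r$. On the left half it is nonnegative, with integral $\delta/4$. Thus
$$Z_{ii}=\tfrac\delta4\big(G(r-)-G(r+)+o(1)\big),$$
and $\sum_j s_j(Z)^2\ge cn\delta^2$ for large $n$. Together with the norm bound, this shows that at least $c'n$ singular values exceed $c'\delta$.

*Part 4.* Let $\mathcal V$ be integration from $0$ on $L^2(0,R)$. After the reflection $a\mapsto R-a$, the operator $H$ is a positive multiple of $\mathcal V^2(1-\varkappa\mathcal V)^{-1}$. The second factor is invertible, and $s_j(\mathcal V^2)$ is of exact order $j^{-2}$. □

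### Proof of Theorem 5.3 (a)

**Lemma A.1.** *Let $(y,u)$ be the admissible pair generated by $v$. If $\|\tilde u-\Gamma(\tilde y,v)\|_1\le\varepsilon$ and $\|\tilde y-y_0-\mathcal G\tilde u\|_1\le\varepsilon$, then $\|y-\tilde y\|_1+\|u-\tilde u\|_1\le C\varepsilon$.*

*Proof.* Since $G$ is bounded and $\Gamma$ is Lipschitz, $Z(t)=\int_0^t|y-\tilde y|$ satisfies $Z(t)\le C\varepsilon+C\int_0^tZ$. Apply Gronwall's inequality. □

We use the theorems of Adamjan-Arov-Krein and Kronecker in the following form (see Peller, 2003). *For $K\in L^1(0,\infty)$ and every $n$, there is an integrable function $K_n(t)=\mathbf c^{\mathsf T}e^{t\mathbf A}\mathbf b$, with a complex matrix $\mathbf A$ of size at most $n$, such that $\|H_{K-K_n}\|=s_{n+1}(H_K)$.*

Take $n=\mathfrak n(c_0\varepsilon/\Lambda)+2$, with $c_0$ to be chosen, and put $E=K-\operatorname{Re}K_n$. By Lemma 4.2,
$$\varsigma:=\|H_E\|\le Cc_0\varepsilon/\Lambda .$$
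For $\delta=2^{-k}T$ and any function $F$, write
$$F_\delta(t)=\delta^{-2}\int_0^\delta\!\!\int_0^\delta F(t+a+b)\,da\,db.$$
The operator $H_{E_\delta}$ is an average of compressions of $H_E$, so its norm is at most $\varsigma$. Testing $H_E$ on two indicators gives $|E_\delta|\le\varsigma/\delta$.

Split the triangle $\{0<s<t<T\}$ as follows. For each dyadic subinterval of $(0,T)$ longer than $\delta$, take the square in which $s$ lies in its left half and $t$ in its right half. These squares form $k$ generations. What remains is a row of triangles of side $\delta$ along the diagonal.

On each square, the kernel $E_\delta(t-s)$ is a reflected compression of $H_{E_\delta}$. Squares of one generation have disjoint projections, so each generation has norm at most $\varsigma$. The diagonal triangles have norm at most $\delta\cdot\varsigma/\delta$. Convolution with $E_\delta$ on $L^2(0,T)$ therefore has norm at most $(k+1)\varsigma$.

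Bounded variation gives $\|K-K_\delta\|_{L^1(0,T)}\le C\delta$. The function $\tilde G=e^{\omega t}(\operatorname{Re}K_n)_\delta$ is the impulse response of a real system (3) of dimension at most $2n$. Its convolution operator satisfies
$$\|\mathcal G-\tilde{\mathcal G}\|_{L^2\to L^2}\le C\big(\delta+(k+1)\varsigma\big).$$
Choose $\delta$ comparable to a small multiple of $\varepsilon$, so that $k\le C\Lambda$, and then choose $c_0$ small. Since controls are bounded, the error is at most $\varepsilon$.

For every $v$, Lemma A.1 shows that the payoffs generated by $v$ in (1) and in (3) differ by at most $C\varepsilon$. The remaining assertions follow. □

### Proof of Theorem 5.3 (b)

For $0<\ell\le R/2$, let $H^\ell:L^2(\ell,2\ell)\to L^2(0,2\ell)$ be the operator with kernel $G(a+b)$. The next lemma converts its singular values into a sphere of bounded controls.

**Lemma A.2.** *There is $c>0$ such that the following holds for small $\varepsilon$. Suppose that $\tau\ge\varepsilon$, that $H^\ell$ has $m$ singular values above $\tau$, and that $(n+1)\log(n+2)\le cm$. Then there is an odd continuous map $\theta\mapsto u_\theta$ from $S^n$ to $L^1(0,3\ell)$ such that $|u_\theta|\le1$ and*
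$$\int_0^{3\ell}\Big|\int_0^{3\ell}G(a+b)u_\theta(b)\,db\Big|\,da\ge\frac{c\,\ell\tau}{\Lambda^2}\qquad\text{for all }\theta.\tag{4}$$

*Proof.* **Step 1: a slowly varying weight.** Only lags up to $6\ell\le3R$ occur in (4), so we set $G=0$ outside $[0,3R]$. Let $\mathcal H$ be the bounded self-adjoint operator on $L^2(\mathbb R)$ with kernel $G(a+b)$. Put
$$h_0=\frac{\ell}{4\Lambda},\qquad \varphi(b)=\exp\big(-\operatorname{dist}(b,[\ell,2\ell])/h_0\big).$$
Then $\varphi\le\varepsilon^4$ outside $(0,3\ell)$, and $\varphi(b)/\varphi(b+h)\in[e^{-1},e]$ for $0\le h\le h_0$.

The Hilbert-Schmidt operator $\mathbf 1_{(0,2\ell)}\mathcal H\varphi$ has $H^\ell$ as a compression. So there are orthonormal $p_1,\dots,p_m\in L^2(0,2\ell)$, orthonormal $q_1,\dots,q_m\in L^2(\mathbb R)$, and numbers $t_i>\tau$ with $\varphi\mathcal Hp_i=t_iq_i$. Since the kernel depends only on $a+b$,
$$\varphi(b)\,\mathcal H\big(p_i(\cdot-h)\big)(b)=t_i\,\frac{\varphi(b)}{\varphi(b+h)}\,q_i(b+h).\tag{5}$$

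**Step 2: random translates.** With independent Brownian motions $W_i$, define centered Gaussian elements of $L^2(\mathbb R)$ by
$$w(a)=\frac1{e\sqrt m}\sum_{i=1}^m\frac1{t_i}\int_0^{h_0}p_i(a-h)\,dW_i(h),$$
$$f(b)=\frac1{e\sqrt m}\sum_{i=1}^m\int_0^{h_0}\frac{\varphi(b)}{\varphi(b+h)}\,q_i(b+h)\,dW_i(h).$$
Let $X=\mathbf 1_{(0,3\ell)}\mathcal H\varphi$. The function $w$ is supported in $(0,3\ell)$, and (5) gives $f=X^*w$. Itô's isometry and Bessel's inequality give, for a.e. $a,b$ and all $g\in L^2$,
$$\operatorname{Var}w(a)\le\tau^{-2},\qquad \operatorname{Var}f(b)\le1,\tag{6}$$
$$e^{-4}h_0\le\mathbb E\|f\|_2^2\le h_0,\qquad \operatorname{Var}\langle f,g\rangle\le\frac{h_0}m\|g\|_2^2.\tag{7}$$

**Step 3: truncation.** Let $\pi(z)=\max(-1,\min(1,z))$, and define a seminorm on $L^2(\mathbb R)$ by
$$[g]=\inf_{g'\in L^2}\Big(\|g-g'\|_2+\frac{\Lambda}{\tau\sqrt{h_0}}\|Xg'\|_1\Big).$$
Since $[g]\le\|g\|_2$, the function $F(f)=[\pi(f)]$ is $1$-Lipschitz on $L^2$.

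Let $w_1=w\mathbf 1_{\{|w|\le\Lambda/\tau\}}$ and $\hat f=X^*w_1$. By (6) and $\tau\ge\varepsilon$,
$$\mathbb E\|f-\hat f\|_2^2\le C\ell\varepsilon^{-2}e^{-\Lambda^2/4}=o(h_0)$$
as $\varepsilon\to0$, uniformly in the other parameters. Writing $\langle g,\hat f\rangle=\langle g-g',\hat f\rangle+\langle Xg',w_1\rangle$, we obtain
$$\langle g,\hat f\rangle\le[g]\,\big(\|\hat f\|_2+\sqrt{h_0}\big).\tag{8}$$

For a centered Gaussian variable $Z$ of variance at most one, integration by parts gives
$$\mathbb E[Z\pi(Z)]=\mathbb P(|Z|<1)\operatorname{Var}Z\ge\tfrac12\operatorname{Var}Z.$$
By (6) and (7), $\mathbb E\langle\pi(f),f\rangle\ge e^{-4}h_0/2$. Hence $\mathbb E\langle\pi(f),\hat f\rangle\ge ch_0$ for small $\varepsilon$. Taking $g=\pi(f)$ in (8) and using the Cauchy-Schwarz inequality, we get $\mathbb EF^2\ge ch_0$.

**Step 4: concentration.** By the last bound in (7), the Gaussian concentration inequality (Ledoux, 2001) reads
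$$\mathbb P(|F-\mathbb EF|>t)\le2\exp(-mt^2/2h_0).$$
In particular $\operatorname{Var}F\le Ch_0/m$. The hypothesis forces $m$ to be large when its constant is small. Thus $\mathbb EF\ge3c_1\sqrt{h_0}$ for some $c_1>0$, and
$$\mathbb P\big(F<2c_1\sqrt{h_0}\big)\le2e^{-c_1^2m/2}.$$

Take independent copies $f_0,\dots,f_n$ of $f$. For $\theta\in S^n$, the element $f_\theta=\sum\theta_if_i$ has the law of $f$. With probability at least $1/2$ we have $\sum\|f_i\|_2^2\le2(n+1)h_0$. On this event, $\theta\mapsto F(f_\theta)$ is Lipschitz with constant $\sqrt{2(n+1)h_0}$.

The sphere has a net of mesh $c_1/\sqrt{2(n+1)}$ with at most $\exp(C(n+1)\log(n+2))$ points. By the hypothesis and a union bound, some realization satisfies $F(f_\theta)\ge c_1\sqrt{h_0}$ for every $\theta$. Taking $g'=g$ in the definition of the seminorm gives
$$\|X\pi(f_\theta)\|_1\ge\frac{c_1h_0\tau}{\Lambda}=\frac{c_1\ell\tau}{4\Lambda^2}.$$

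Set $u_\theta=\mathbf 1_{(0,3\ell)}\,\varphi\,\pi(f_\theta)$. This map is odd and continuous, and $|u_\theta|\le1$. The part removed by the indicator contributes at most $3\ell\|G\|_1\varepsilon^4$, which is negligible because $\tau\ge\varepsilon$. This proves (4). □

We now prove the theorem.

**Choice of the scale.** Let $\tau_0=C_0\varepsilon\Lambda^3$, with $C_0\ge1$ to be chosen. Take $1\le k\le C\Lambda$ such that the part of $H$ on the corner $(0,2^{-k}R)^2$ has norm at most $\varepsilon/2$. The rest of $(0,R)^2$ is the union of the rectangles
$$(0,2\ell)\times(\ell,2\ell),\qquad(\ell,2\ell)\times(0,\ell),\qquad \ell=2^{-1}R,\dots,2^{-k}R.$$
The first carries $H^\ell$, and the second carries the adjoint of a compression of $H^\ell$.

Put $\tau=\tau_0/4k$, so that $\tau\ge\varepsilon$. Choose the $\ell$ for which the number $m$ of singular values of $H^\ell$ above $\tau$ is largest. Then $H$ is within $\varepsilon/2+2k\tau\le\tau_0$ of an operator of rank at most $2km$. Hence
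$$m\ge\mathfrak n(\tau_0)/2k.\tag{9}$$

**Accumulation of the error.** Consider a model whose dimension $n$ satisfies the hypothesis of Lemma A.2. Since $6\ell\le T$, the horizon contains at least $T/12\ell$ consecutive slots of length $6\ell$. We construct a control slot by slot.

Suppose it has been fixed before a slot with midpoint $t^*$. Extend it to a control $u^\theta$ by setting $u^\theta(t)=\bar u(t)+\mu u_\theta(t^*-t)$ on the first half of the slot and $u^\theta=\bar u$ after $t^*$. These controls stay within $\mu$ of $\bar u$, so they are admissible.

By the Borsuk-Ulam theorem, $x_{t^*}(u^\theta)=x_{t^*}(u^{-\theta})$ for some $\theta$. The model then gives the same output after $t^*$ for both controls. The true states at time $t^*+a$ differ by
$$2\mu\int_0^{3\ell}G(a+b)u_\theta(b)\,db.$$
By (4), one of the two controls has $L^1$ error at least $c\mu\ell\tau/\Lambda^2$ on the second half of the slot. Keep that control up to the end of the slot. By causality, later choices do not change this error.

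The final control has error at least $c\tau/\Lambda^2\ge c'C_0\varepsilon$, where $c'$ does not depend on $C_0$. Choose $C_0>1/c'$. A model with error at most $\varepsilon$ must then satisfy $(n+1)\log(n+2)>cm$.

Apply this to $n=d(\varepsilon)$. Part (a) and Proposition 4.4 give $\log(n+2)\le C\Lambda$, and (9) completes the proof. □

### Proof of Theorem 6.1

It suffices to reach accuracy $C\varepsilon$ and then rescale. Choose $k$ so that $\Delta=2^{-k}T$ is comparable to $\varepsilon^3$.

**Step 1: step controls.** Round $v$ down to a multiple of $\varepsilon$. By Lemma A.1, the payoff changes by $O(\varepsilon)$.

Divide $[0,T]$ into intervals of length comparable to $\varepsilon$, and let $v'$ be the increasing rearrangement of $v$ on each of them. Since $y$ is Lipschitz, the primitive of $\Gamma(y,v)-\Gamma(y,v')$ is $O(\varepsilon)$. Since $G$ has bounded variation,
$$|\mathcal Gw(t)|\le C\sup_{t'\le t}\Big|\int_0^{t'}w\Big|.$$
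Gronwall's inequality shows that the state changes uniformly by $O(\varepsilon)$. The same holds for the payoff, because $L$ is regular.

The function $v'$ has $O(\varepsilon^{-2})$ jumps. Moving them to the grid of mesh $\Delta$ changes it by $O(\varepsilon)$ in $L^1$. We may therefore restrict $v$ to step functions on this grid with values in $\varepsilon\mathbb Z\cap[0,1]$.

**Step 2: a finite state space.** Compress $\mathcal G$ to step functions and delete the diagonal of the resulting matrix. This changes it by $O(\Delta)$ in operator norm, since $G$ is bounded and $\mathcal G,\mathcal G^*$ map $L^2$ boundedly into $H^1$.

Split the matrix into the $k$ generations of squares used in the proof of Theorem 5.3 (a). By Lemma 4.2, each square is within $C\varepsilon/\Lambda$ of a matrix of rank at most $n=\mathfrak n(\varepsilon/\Lambda)+2$. Such a matrix is found in polynomial time by an approximate singular value decomposition. The total error in operator norm is $O(\varepsilon)$.

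At any step, the past enters the new matrix through at most $n$ numbers per generation. Indeed, the current time belongs to one dyadic interval of each generation. In its left half one accumulates the inner products of the control with $n$ unit vectors, and in its right half one reads them. These $kn$ numbers are bounded. Storing each with $C\Lambda$ bits makes the total rounding error $O(\varepsilon)$.

We obtain a machine with at most $\exp(C\Lambda^2n)$ states. At each step it computes $\tilde y$, reads $v$, sets $\tilde u=\Gamma(\tilde y,v)$ up to rounding, and updates its state. By Lemma A.1, its payoff is within $C\varepsilon$ of the true payoff of $v$. Backward induction maximizes that payoff in the stated time. The last two bounds follow from Proposition 4.4. □

### Proof of Theorem 6.2

We use two published results.

- **Short PCPs** (Dinur, 2007, combined with the occurrence reduction of Papadimitriou and Yannakakis, 1991). There are constants $\eta,C>0$ and a polynomial time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with at most $n_0\log^Cn_0$ clauses, for large $n_0$, in which each variable occurs at most $C$ times. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $\eta$ of the output clauses.
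- **Rearrangeable networks** (Beneš, 1965). For each $k$ there are integers $l_1,\dots,l_{2k-1}$ such that every permutation of $\{0,\dots,2^k-1\}$ factors as $\pi_1\circ\dots\circ\pi_{2k-1}$, with $\pi_j(i)-i\in\{0,\pm2^{l_j}\}$. The factors can be found in time polynomial in $2^k$.

For large $k$, let $P$ be the least prime above $2^k$. If $p<2$, let $U$ be the $P\times P$ identity matrix. If $p\ge2$, use the Legendre symbol to define
$$U_{ij}=\frac1{\sqrt P}\Big(\frac{i-j}P\Big)+\frac1P .$$
The matrix of Legendre symbols has zero row sums and Gram matrix $PI-\mathbf 1\mathbf 1^{\mathsf T}$. So $U$ is orthogonal and circulant, with entries at most $2/\sqrt P$ in modulus. On vectors made of several blocks of length $P$, we let $U$ act blockwise.

**Lemma A.3.** *For each large $k$ there are an integer $J\in[k,Ck]$ and a quadratic form*
$$q(X)=|DX|^2-\sum_ac_aX_a^2,\qquad X\in(\mathbb R^P)^J,\qquad 0\le c_a\le C,$$
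*whose partial derivatives are bounded by $C$ on $[-1,1]^{JP}$. Each of the $J$ blocks of $DX$ is a combination, with bounded coefficients, of at most two cyclic shifts of blocks of $X$. One of them is the first block of $X$.*

*Given a 3-CNF formula with a large number $n_0$ of clauses, one can compute in polynomial time a number $k$ with $n_0\le2^k\le n_0\log^Cn_0$, an integer $n'$, and a box $Q=\prod_a Q_a\subset[-1,1]^{JP}$ such that $q\le n'$ on $Q$ and:*

- *if the formula is satisfiable, some $X\in Q$ has $q(X)=n'$ and $|UDX|_\infty\le k$;*
- *otherwise $q\le n'-cP/k$ on $Q$.*

*Proof.* **The formula.** Apply the PCP reduction, taking disjoint copies if needed to have at least $n_0$ clauses. Write truth values as $\pm1$, and replace each variable by a product $z_vz_v'$ of two new variables. Each clause becomes eight clauses with six literals. The number of occurrences stays bounded and the gap is at least $\eta/8$. Changing the signs of both $z_v$ and $z'_v$ preserves satisfying assignments.

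Let $n'$ be the total number of occurrences of literals, and choose $k$ with $2^{k-1}<n'\le2^k$. Give clause $r$ the positions $6r,\dots,6r+5$. Let $\pi$ be the permutation that cycles through the occurrences of each variable and fixes the unused positions. A vector $x^0$ of literal values comes from an assignment exactly when $x^0_{\pi(i)}=\epsilon_ix^0_i$, for signs $\epsilon_i$ determined by the formula.

**The form.** Let $(S^ex)_i=x_{i+e}$, with indices modulo $P$. Introduce blocks $x^0,\dots,x^{2k-1}$ and the expressions
$$x^j-S^ex^{j-1}\quad(e\in\{0,\pm2^{l_j}\}),\qquad x^{2k-1}\pm x^0,\qquad\sum_{e=0}^5S^ex^0 .$$
For each expression $E$ add a slack block $\xi^E$, and set
$$q(X)=|x^0|^2-\sum_E|E-6\xi^E|^2 .$$
This form depends only on $k$, and each coordinate appears in a bounded number of its terms. Apply the identity
$$-\Big|\sum_{i=1}^rt_i\Big|^2=\sum_{i<j}|t_i-t_j|^2-r\sum_i|t_i|^2$$
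to each $E-6\xi^E$, and pad with zero blocks. This gives the stated shape.

**The box.** All coordinates lie in $[-1,1]$, with the following further requirements.

- We require $x_i^0=0$ for $i\ge n'$.
- We set to zero the slack coordinates that express $x^j_i=x^{j-1}_{\pi_j(i)}$ and $x^{2k-1}_i=\epsilon_ix^0_i$, for $i<2^k$.
- For each clause $r$, the slack of the last expression at position $6r$ must be at least $-2/3$.

On $Q$, the defect
$$\mathcal D=n'-q(X)=\sum_{i<n'}\big(1-(x^0_i)^2\big)+\sum_E|E-6\xi^E|^2$$
is nonnegative.

**Unsatisfiable case.** Telescoping along the network gives
$$\sum_{i<n'}|x^0_{\pi(i)}-\epsilon_ix^0_i|^2\le2k\mathcal D.$$
Call an occurrence $i$ bad if $|x_i^0|<0.9$ or $|x^0_{\pi(i)}-\epsilon_ix_i^0|>1$. There are at most $Ck\mathcal D$ bad occurrences.

A variable with no bad occurrence receives a consistent value from the signs of $x^0$. Assign the other variables arbitrarily; they appear in at most $Ck\mathcal D$ clauses. In any other violated clause, the six entries sum to at most $-5.4$, while six times the slack is at least $-4$. Such a clause contributes more than $1$ to $\mathcal D$. So at most $Ck\mathcal D$ clauses are violated, and $\mathcal D\ge cP/k$.

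**Satisfiable case.** A satisfying assignment determines $x^0$. The permutations and the equations $E=6\xi^E$ determine the other blocks linearly. The resulting $X$ lies in $Q$ and has $q(X)=n'$.

Multiply the pairs $(z_v,z_v')$ by independent random signs $\zeta_v$. Then $DX=\sum_v\zeta_vY^v$, with at most $P$ terms. Each block of $Y^v$ has a bounded number of nonzero entries, all bounded.

If $U=I$, the entries of $UDX$ are bounded by a constant. Otherwise every entry of $UY^v$ is $O(P^{-1/2})$. By Hoeffding's inequality, a given entry of $UDX$ then exceeds $k$ in modulus with probability at most $2e^{-ck^2}$. There are only $JP$ entries, so some choice of signs works. □

**The equation.** Let $M=2J^2P$. For $0\le i,j<J$, place block $j$ of $X$ at the *input* positions $2jP+\{0,\dots,P-1\}$. Place block $i$ of $UDX$ at the *output* positions $2iJP+\{0,\dots,P-1\}$.

Different pairs $(i,j)$ give disjoint sets of differences of positions, and each block of $UD$ is circulant. Hence there is a sequence $(\kappa_d)_{|d|<M}$ such that the matrix $(\kappa_{b-a})$, restricted to output rows and input columns, equals $UD$. Setting its unused entries to zero, we have
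$$\|\kappa\|_1\le Ck\quad(p<2),\qquad \|\kappa\|_\infty\le CP^{-1/2},\quad\|\kappa\|_1\le CkP^{1/2}\quad(p\ge2).\tag{10}$$

Put $\ell=\ell_k=R/k^2$ and $\delta=\ell/M$. For $k\ge k_0$, with $k_0$ large, choose $\rho=\rho_k$ so that the intervals $[\rho_k-7\ell_k,\rho_k+7\ell_k]$ follow one another starting from $R/2$. They all lie in $[R/2,3R/4]$.

Fix an even, nonnegative, piecewise polynomial function $\psi\in C^{s+1}$, with integral one and support in $[-1/8,1/8]$. Define
$$G_k(r)=\frac\lambda\delta\sum_d\kappa_d\,\psi\Big(\frac{r-\rho}\delta-d\Big),\qquad\lambda=P^{-\nu}k^{-C_1}.$$
The support of $G_k$ lies in $[\rho-\ell,\rho+\ell]$. The bumps are disjoint, so for every $\bar p\in[1,\infty]$
$$\|G_k\|_{W^{s+1,\bar p}}\le C\lambda\,\delta^{-s-2+1/\bar p}\,\|\kappa\|_{\bar p}.$$
Take $\bar p=p$ if $p<2$ and $\bar p=\infty$ otherwise. By (10), a large integer $C_1$ makes this norm at most $k^{-2}$. In both cases
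$$\lambda(1+\|\kappa\|_1)\le k^C/P.\tag{11}$$

Let $g=\sum_{k\ge k_0}G_k'$. It belongs to $W^{s,p}$. If $p\ge2$, it is of class $C^s$ and $|g|\le1$. Let $\beta_0\ge0$ be a piecewise polynomial $C^s$ function, supported in $(0,R)$ and equal to $1$ on $[R/2,3R/4]$. Take either
$$N=0,\quad B=(\beta_0+g)\,dr,\qquad\text{or, if }s\ge1,\qquad N=g'\,dr,\quad B=\delta_0 .$$
In the second case $G'=g+g*g+\cdots$, a finite sum on $[0,T]$, and $g*g$ vanishes on $[0,R]$. So in both cases
$$G=\text{an affine function}+\sum_kG_k\qquad\text{on }[R/2,3R/4].\tag{12}$$

By (11), the norms $\|G_k\|_1$ decay exponentially in $k$. When $s\ge1$, $\lambda$ contains an extra factor $1/P$, so the norms $\|G_k'\|_1$ do too. Choosing rational coefficients for $\psi$ and $\beta_0$ therefore makes the data efficiently computable.

For a control $u$, extended by zero to negative times, and for $\theta\in[3/8,5/8]$, put
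$$X^\theta_a=\int\psi(z)\,u((a+\theta-z)\delta)\,dz\in[-1,1].$$
For every output position $b$,
$$(G_k*u)\big(\rho+(b+\theta)\delta\big)=\lambda\sum_{0\le a<2M}\kappa_{b-a}X^\theta_a.\tag{13}$$
If $u$ is constant on the cell $(a\delta,(a+1)\delta)$, then $X^\theta_a$ is that constant.

**Proof of assertion 1.** Consider the functions $u$ that are constant on each cell of the first input block, vanish elsewhere, and satisfy $\int u\,dt=\int tu\,dt=0$. They form a space of dimension at least $P-2$.

The affine part of (12) does not act on them. One block of $UDX$ is $Ux^0$, so (13) and the orthogonality of $U$ give
$$\|\mathcal Gu\|_{L^2(\rho,\rho+\ell)}\ge\tfrac\lambda2\|u\|_2.$$
Measuring past and future from time $\ell$, we conclude that $\sigma_{P-2}\ge\lambda/2$. This holds for every large $k$, so $\mathfrak n(\varepsilon)\ge\varepsilon^{-\gamma}\Lambda^{-C}$. Theorem 5.3 (b), with $\bar u=0$, gives assertion 1.

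**The reward.** Given a formula, take $k,n',Q$ from Lemma A.3. For $0\le a<2M$ define the convex functions
$$f_a(u)=\begin{cases}c_au^2+C_2\operatorname{dist}(u,Q_a)&\text{if }a\text{ is an input position},\\ 2k\|\kappa\|_1|u|&\text{otherwise},\end{cases}$$
where $C_2$ bounds the partial derivatives of $q$. For all $X\in[-1,1]^{2M}$,
$$\sum_{b\ \mathrm{output}}\min\big((\kappa*X)_b^2,k^2\big)-\sum_af_a(X_a)\le\max_Qq .\tag{14}$$
Indeed, $z\mapsto\min(z^2,k^2)$ is $2k$-Lipschitz, so setting the non-input coordinates to zero does not decrease the left side. Since $U$ is orthogonal, the left side is then at most $q(X)-C_2\sum_a\operatorname{dist}(X_a,Q_a)$. This is at most the value of $q$ at the projection of $X$ onto $Q$.

Choose the following piecewise polynomial cutoffs.

- The function $\chi\ge0$ is Lipschitz, has integral one and is supported in $[3/8,5/8]$. We put $\tilde\chi=\chi*\psi$.
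- The function $\chi_1$ vanishes up to $3\ell$ and equals $1$ from $4\ell$ on.
- The function $\chi_2$ is supported in $[\rho+4\ell,\rho+7\ell]$ and equals $1$ on $[\rho+5\ell,\rho+6\ell]$.

The last two take values in $[0,1]$ and are $1/\ell$-Lipschitz. Set
$$\begin{aligned}L(t,y,u)={}&\lambda\sum_{b\ \mathrm{output}}\chi\Big(\frac{t-\rho}\delta-b\Big)\min\Big(\frac{y^2}{\lambda^2},k^2\Big)-\lambda\sum_a\tilde\chi\Big(\frac t\delta-a\Big)f_a(u)\\&-C_3k\big(\chi_1(t)|u|+\chi_2(t)|y|\big)-\frac{\lambda\delta n'}T .\end{aligned}$$
By (11), the supremum and the Lipschitz constant of $L$ on the admissible box are at most $k^{C_4}$ for some $C_4$. So $k^{-C_4}L$ is a regular reward.

**Upper bound on the value.** Let $u$ be admissible. By (12), on $[\rho,\rho+7\ell]$ we have
$$y=G_k*(u\mathbf 1_{[0,4\ell]})+\Pi+E,$$
where $\Pi$ is affine and $|E|\le C\int_{4\ell}^T|u|$. The first term equals $G_k*u$ on $[\rho,\rho+\ell]$ and vanishes on $[\rho+5\ell,\rho+6\ell]$. The $L^1$ norms of an affine function on these two intervals are comparable. Hence
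$$\|\Pi+E\|_{L^1(\rho,\rho+\ell)}\le C\int_0^T(\chi_1|u|+\chi_2|y|)\,dt .$$

The first sum in $L$ is supported in $[\rho,\rho+\ell]$ and is $Ck$-Lipschitz in $y$. For $C_3$ large, the payoff therefore does not decrease if we delete the term containing $C_3$ and replace $y$ by $G_k*u$. By Jensen's inequality,
$$\int\tilde\chi(t/\delta-a)f_a(u(t))\,dt\ge\delta\int\chi(\theta)f_a(X^\theta_a)\,d\theta .$$
Using (13) and (14), we obtain
$$V(L)\le\lambda\delta\big(\max_Qq-n'\big).$$
Thus $V(L)\le0$ always. If the formula is unsatisfiable, then $V(L)\le-c\lambda\delta P/k\le-c\lambda k^{-5}$.

**The satisfiable case.** Take $X$ from Lemma A.3. Let $u=X_a$ on each input cell, let $u$ be affine on $[2\ell,3\ell]$, and let $u=0$ elsewhere. Choose the affine piece so that $\int u\,dt=\int tu\,dt=0$. The input cells have total length $\ell/2J$, so this piece is $O(1/J)$ and $u$ is admissible.

Then $\Pi=E=0$, and $\chi_1u=\chi_2y=0$. By (13), the state equals $\lambda(UDX)_b$ on the support of the $b$-th output cutoff. The truncation at $k^2$ is inactive there. The payoff is $\lambda\delta(q(X)-n')=0$, so $V(L)=0$.

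**Proof of assertion 2.** Choose a rational $\varepsilon$ comparable to $P^{-\nu}k^{-C_5}$, with $C_5$ large. The value of $k^{-C_4}L$ is $0$ for a satisfiable formula and at most $-3\varepsilon$ for an unsatisfiable one. Its table can be computed in time polynomial in $n_0$.

Moreover $\Lambda$ is comparable to $\log n_0$, and $\varepsilon^{-\gamma}\le n_0\Lambda^{C_6}$ for some $C_6$. An algorithm running in time $\exp(\varepsilon^{-\gamma}\Lambda^{-C_6-1})$ would therefore decide satisfiability in time $2^{o(n_0)}$, contradicting ETH. □
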